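# A sharp curvature threshold for linear convergence of a descent subgradient method on maxima of two strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the asymptotic rate of the descent subgradient method of Maleknia and Soleimani-damaneh on finite maxima of strongly convex $C^2$ functions, with an oracle that returns the gradient of an active piece. When the radius and the stationarity tolerance decrease geometrically in a fixed ratio, the error after $N$ iterations is $O(1/N)$. We show that this order is attained on a maximum of two quadratics in the plane with a nondegenerate minimizer. It is attained from an open set of starting points, and it persists under small perturbations of the pieces. For nondegenerate minimizers with two active pieces, we find the exact curvature at which the guarantee of linear convergence is lost. With the published parameters, convergence is linear whenever the curvature along the ridge is below $80/3$, and slow examples exist with curvature arbitrarily close to this value. Finally, if the ratio of tolerance to radius grows slowly, then accuracy $\omega$ is reached at any nondegenerate minimizer of our class in $O(\log(1/\omega)\log\log(1/\omega))$ evaluations.

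**AMS classification:** 65K05, 90C25, 90C60

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x),\qquad f=\max\{f_1,\dots,f_m\},\tag{1}$$
where the pieces $f_j$ are strongly convex and twice continuously differentiable.

Maleknia and Soleimani-damaneh [1] introduced a descent method for a much larger class of objectives. It works in rounds. In round $\nu$, a two-point variant of Mifflin's line search [2] either decreases $f$ or enlarges an inner approximation of the Goldstein $\varepsilon_\nu$-subdifferential [3]. The round ends when this approximation contains a vector of norm at most $\delta_\nu$. For weakly upper semismooth objectives with a bounded initial sublevel set, they prove that the end points of the rounds accumulate only at Clarke stationary points. They give no rate. We ask how far their theorem can be strengthened on the favorable problem (1).

### 1.1. Literature review

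Zhang et al. [4] and Davis et al. [5] bounded the cost of finding Goldstein stationary points by randomized descent methods. Kong and Lewis [6] analyzed a deterministic version. Kornowski [7] and Ding and Yuan [8] recently proved exponential lower bounds for deterministic methods. These lower bounds concern the worst nonconvex Lipschitz function for a prescribed accuracy, and they do not give the rate on a fixed objective of the form (1).

For structured objectives, the known results point to fast convergence. Helou, Santos and Simões [9] obtained linear decrease for gradient sampling on max-functions, under conditions on the sampling. Davis and Jiang [10] designed a Goldstein-type method that locally reaches accuracy $\omega$ in $O(\log^3(1/\omega))$ evaluations, on a class much wider than ours. Kong and Lewis [11] related such rates to a growth condition on Goldstein subgradients.

Two papers are closest to the present one. Gebken [12] bounds the distance of an $(\varepsilon,\delta)$-stationary point from the minimizer in terms of $\varepsilon$ and $\delta$. This gives a rate per round, and a rate per evaluation then depends on the lengths of the rounds. Lewis and Pirani [13, Theorem 4.6] prove that every strongly convex piecewise $C^2$ function satisfies the growth condition of [11]. They observe that the method of [4], restarted with geometrically decreasing radius and tolerance, usually appears to converge linearly, and they leave open whether the growth condition suffices for that method. Their evidence of slow convergence is numerical and concerns functions that violate the condition.

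Our examples satisfy the growth condition. Hence it does not suffice for a linear, or even nearly linear, rate of the method of [1]. We make no claim about the randomized method of [4].

### 1.2. The main results

Let $\varepsilon_\nu=\varepsilon_0q^\nu$ and $\delta_\nu=\rho_\nu\varepsilon_\nu$, where $\rho_\nu$ is constant or slowly increasing, with limit $\rho\le\infty$. Let $\tau\varepsilon_\nu$ be the distance of the first subgradient probe of the line search. Let $\Lambda$ be the largest curvature of $f$ at a nondegenerate minimizer along the ridge where the active pieces agree. Under the assumptions of Section 2, we prove the following.

* If $\rho<\infty$, the error after $N$ iterations is $O(1/N)$ (Theorem 3.2).
* If $\rho<\infty$, the minimizer is nondegenerate with two active pieces, and $\Lambda<2\rho/\tau$, then convergence is R-linear from every starting point (Theorem 4.3).
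* If $\rho<\infty$, then for every $\Lambda$ in an open dense subset of $(2\rho/\tau,\infty)$ there is a nondegenerate maximum of two quadratics on $\mathbb R^2$ with curvature $\Lambda$ on which the error is $\Theta(1/N)$ from an open set of starting points (Theorem 5.5 and Corollary 5.6).
* If $\rho=\infty$ and the minimizer is nondegenerate, then round $\nu$ costs $O(\rho_\nu)$ evaluations, for any number of pieces (Theorem 4.1).

For the parameters of [1], the threshold is $2\rho/\tau=80/3$, and one slow objective is
$$f(u,v)=\max\{\,v+4(u+300v)^2,\ -v+46u^2\,\}+v^2.\tag{2}$$

The lower bound uses two features of the line search of [1]. First, it probes beyond the step that it finally takes, and this keeps the iterates at a distance of order $\varepsilon_\nu$ from the ridge. Second, its trial steps become so widely spaced that eventually only the shortest is accepted. The iterates then oscillate parallel to the ridge and gain only $O(\varepsilon_\nu^2)$ per step. The main difficulty is to make this happen in infinitely many rounds on one objective. We show that the stopping test ends every slow round at nearly the same phase of the oscillation, and that this forces another slow round.

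### 1.3. Outline

Section 2 describes the method and the assumptions. Section 3 locates the iterates and proves the $O(1/N)$ bound. Section 4 gives conditions for fast convergence, Section 5 constructs the slow objectives, and Section 6 concludes.

## 2. Preliminaries

**Assumption 1.** Each $f_j$ is $C^2$ on $\mathbb R^n$, with $\nabla^2f_j\succeq\mu I$ for some $\mu>0$. At a point $x$, the oracle returns $\nabla f_j(x)$ for some $j$ with $f_j(x)=f(x)$. Ties are broken arbitrarily.

Assumption 1 is in force throughout. After a translation, the minimizer is $0$ and $f(0)=0$, so $f(x)\ge\mu\|x\|^2/2$. Put $J=\{j:f_j(0)=0\}$ and $a_j=\nabla f_j(0)$.

**Assumption 2 (nondegeneracy).** The vectors $a_j$, $j\in J$, are affinely independent, and $\sum_{j\in J}\lambda_ja_j=0$ for positive weights $\lambda_j$ with sum one.

Under Assumption 2, we use the standard decomposition $x=x_{\mathcal U}+x_{\mathcal V}$ of [14], where $\mathcal V=\operatorname{span}\{a_j:j\in J\}$ and $\mathcal U=\mathcal V^\perp$. Define
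$$\ell=\sum_{j\in J}\lambda_jf_j,\qquad \Lambda=\max\{d^T\nabla^2\ell(0)d:\ d\in\mathcal U,\ \|d\|\le1\}.$$
Then $\ell(0)=0$ and $\nabla\ell(0)=0$. If $a_j^Tx\le0$ for all $j\in J$, then all these products vanish, and so $x_{\mathcal V}=0$. By compactness, there is $c>0$ such that
$$\max_{j\in J}a_j^Tx\ge c\|x_{\mathcal V}\|\quad\text{for all }x.\tag{3}$$

We study Algorithms 1–3 of [1] with zero final tolerance, without the optional reset strategy, and with the midpoint rule used in the implementation there. The parameters are $0<\beta_1<\beta_2<1$, an integer $p\ge2$, and $\tau,q,\varepsilon_0\in(0,1)$. In round $\nu$ we write
$$\varepsilon=\varepsilon_\nu=\varepsilon_0q^\nu,\qquad\delta=\delta_\nu=\rho_\nu\varepsilon_\nu,\qquad t=\tau\varepsilon.$$
The lower bound on the step length in [1] may be any number in $(0,t)$.

We assume that $\rho_\nu>0$ is nondecreasing with $\rho_{\nu+1}/\rho_\nu\to1$, and we put $\rho=\lim\rho_\nu\in(0,\infty]$. Since $\rho_\nu$ grows more slowly than any exponential,
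$$\varepsilon=O(\delta),\qquad\delta^2=o(\varepsilon),\qquad\delta=o(t^{1-1/p}).\tag{4}$$
The choices in [1] are
$$\beta_1=10^{-6},\quad\beta_2=0.1,\quad p=25,\quad\tau=3/4,\quad q=1/2,\quad\varepsilon_0=0.1,\quad\rho_\nu\equiv10.\tag{5}$$

The method keeps a point $x$ and a finite set of gradients, called the bundle. At the start of a round and after every move, the bundle consists only of the gradient $\xi_0$ returned at $x$. We then call $x$ *fresh*.

An *iteration* computes the least-norm element $g$ of the convex hull of the bundle. If $\|g\|\le\delta$, the round ends and the next round starts at $x$. Otherwise, the method searches along $d=-g/\|g\|$. Optimality of $g$ gives
$$\xi^Td\le-\|g\|\quad\text{for every }\xi\text{ in the bundle}.\tag{6}$$

Put $t_i=\varepsilon-2^{-i}(\varepsilon-t)$, so that $t_0=t$. For convex $f$, the line search performs the following tests for $i=0,1,\dots$ until one succeeds.

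* **(L1)** If $s=t^{i/p}$ satisfies $f(x+sd)-f(x)\le-\beta_1s\|g\|$, move to $x+sd$. This is a *serious step*.
* **(L2)** Otherwise, if the gradient $\xi$ returned at the *probe* $x+t_id$ satisfies $\xi^Td\ge-\beta_2\|g\|$, add $\xi$ to the bundle. This is a *null step*.

To see that this agrees with [1, Algorithm 1], note that a failure of (L2) gives $f(x+t_id)-f(x)<-\beta_2t_i\|g\|$ by convexity. The bracket therefore becomes $[t_i,\varepsilon]$, whose midpoint is $t_{i+1}$. The same inequality for $i=0$ shows that the search ends at the latest in (L1) with $i=p$.

Thus a serious step has length either $t$ or at least $t^{1-1/p}$, and it decreases $f$ by at least $\beta_1t\delta$.

Let $z_N$ be the current point at the $N$th iteration, counted over all rounds. Let $S_\nu$ be the number of serious steps in round $\nu$. Up to factors depending on $p$, the number $N$ is also the number of oracle evaluations.

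The letters $c,C$ denote positive constants that may change from line to line. All constants, all $O(\cdot)$ and $o(\cdot)$ terms, and the phrase "for large $\nu$" may depend on $f$, the parameters, and an upper bound for $f(x_0)$. They are otherwise uniform in the starting point $x_0$ and in the tie-breaking.

**Lemma 2.1.** *Every round is finite, and round $\nu$ has at most $C(S_\nu+1)$ iterations.*

*Proof.* Since $f\ge0$, the number $S_\nu$ is finite. Let $H_0$ be a common Lipschitz constant of the $\nabla f_j$ on the set of points within distance one of $\{f\le f(x_0)\}$. By (6) and (L2), any two gradients in a bundle differ by at least $(1-\beta_2)\delta$. Gradients of the same piece therefore come from points at least $(1-\beta_2)\rho_0\varepsilon/H_0$ apart. These points lie in a ball of radius $\varepsilon$, so a volume comparison bounds the size of the bundle by
$$m\Big(1+\frac{2H_0}{(1-\beta_2)\rho_0}\Big)^n.\qquad\square$$

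## 3. Localization of the iterates

Fix $H>\max_{j\in J}\|\nabla^2f_j(0)\|$. Let $\mathcal B$ be a ball centered at $0$ on which only pieces from $J$ are active and their Hessians have norm at most $H$. We begin with error bounds of the kind studied in [11, 12].

**Lemma 3.1.** *Let $f(x)\le f(x_0)$, and let $g$ be a convex combination of gradients returned at points within distance $\varepsilon$ of $x$.*

*(i) We have $f(x)\le C(\varepsilon+\|g\|^2)$.*

*(ii) If Assumption 2 holds, and $x$ and these points lie in $\mathcal B$, then $\|x\|\le C(\|g\|+\varepsilon+f(x))$.*

*Proof.* (i) Let $L$ bound the gradients of the pieces within distance one of $\{f\le f(x_0)\}$. If $\xi$ is returned at $x'$ and $\|x'-x\|\le\varepsilon$, then
$$0=f(0)\ge f(x')-\xi^Tx'\ge f(x)-\xi^Tx-2L\varepsilon.$$
Averaging gives $f(x)\le\|g\|\|x\|+2L\varepsilon$. The claim follows because
$$\|g\|\|x\|\le\|g\|^2/\mu+\mu\|x\|^2/4\le\|g\|^2/\mu+f(x)/2.$$

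(ii) Convexity and (3) give $\|x_{\mathcal V}\|\le Cf(x)$. For $j\in J$ we have $a_j^Tx_{\mathcal U}=0$, so strong convexity gives $\nabla f_j(x_{\mathcal U})^Tx_{\mathcal U}\ge\mu\|x_{\mathcal U}\|^2$. Hence
$$\nabla f_j(x')^Tx_{\mathcal U}\ge\mu\|x_{\mathcal U}\|^2-H(\varepsilon+\|x_{\mathcal V}\|)\|x_{\mathcal U}\|.$$
Averaging yields $\mu\|x_{\mathcal U}\|\le\|g\|+H(\varepsilon+\|x_{\mathcal V}\|)$. $\square$

Apply part (i) at the end of round $\nu-1$. By (4) and the monotonicity of the method,
$$f(x)\le C\varepsilon_\nu\quad\text{for every iterate }x\text{ of round }\nu.\tag{7}$$
In particular, all iterates and probes of round $\nu$ tend to $0$ uniformly as $\nu\to\infty$, so they lie in $\mathcal B$ for large $\nu$.

**Theorem 3.2.** *Suppose that Assumption 1 holds and $\rho<\infty$. Then $S_\nu\le C/\varepsilon_\nu$ and $f(z_N)\le C/N$.*

*Proof.* By (7), $S_\nu\le C\varepsilon/(\beta_1t\delta)\le C/\varepsilon$. If iteration $N$ belongs to round $\nu$, Lemma 2.1 gives $N\le C\sum_{i\le\nu}\varepsilon_i^{-1}\le C/\varepsilon_\nu$. Now apply (7) again. $\square$

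Adapting terminology from [10], we call a serious step *tangential* if its bundle contains a gradient of every piece in $J$, and *normal* otherwise.

**Lemma 3.3.** *Suppose that Assumption 2 holds. There is an integer $K$ such that the following statements hold in round $\nu$, for large $\nu$.*

*(i) There are at most $K$ normal steps, every iterate satisfies $\|x\|\le K\delta$, and every serious step has length $t$.*

*(ii) A tangential step satisfies $\|d_{\mathcal V}\|\le C\delta$ and $f(x)-f(x+td)\le Ct\delta$.*

*(iii) A tangential step with $\|g\|\ge3H\varepsilon$ satisfies $\ell(x+td)\le\ell(x)-t\|g\|/2$.*

*Proof.* By Assumption 2, the convex hull of a proper subfamily of $\{a_j\}_{j\in J}$ does not contain $0$. So for large $\nu$, every normal step has $\|g\|\ge c$. By (L1) and (7), the normal steps of a round have total length at most $C\varepsilon$. Their number is therefore bounded, and by (4) each has length $t$.

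Next, consider a tangential step of length $s$. For each $j\in J$, select a gradient $\xi^j$ of $f_j$ from the bundle, with $\xi_0$ among those selected. Put $w=\sum_j\lambda_j\xi^j$. Then $\|w-\nabla\ell(x)\|\le H\varepsilon$, and so $\|w\|\le H(\|x\|+\varepsilon)$. By (6), all the numbers $d^T\xi^j$ are negative. Hence
$$|d^T\xi^j|\le|d^Tw|/\lambda_j\le C(\|x\|+\varepsilon).\tag{8}$$
The same bound follows for $|d^Ta_j|$, and then for $\|d_{\mathcal V}\|$ by (3). Strong convexity gives
$$0>f(x+sd)-f(x)\ge s\,\xi_0^Td+\mu s^2/2.\tag{9}$$
Together with (8), this shows that $s\le C(\|x\|+\varepsilon)$. If $s=t$ and $\|g\|\ge3H\varepsilon$, then (6) gives
$$\ell(x+td)-\ell(x)\le t(-\|g\|+H\varepsilon)+Ht^2/2\le-t\|g\|/2.\tag{10}$$

It remains to bound $\|x\|$. On $\mathcal B$, the function $\sqrt\ell$ is comparable to $\|x\|$. It is also Lipschitz there, because $\|\nabla\ell(x)\|\le H\|x\|$. By Lemma 3.1(ii), (4) and (7), there is a constant $C_1$ with three properties:

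* a step of length $t$ changes $\sqrt\ell$ by at most $C_1\delta$;
* $\sqrt{\ell(x)}\le C_1\delta$ at the start of the round;
* $\sqrt{\ell(x)}\le C_1\delta$ whenever $\|g\|<3H\varepsilon$.

We show by induction over the serious steps that $\sqrt{\ell(x)}\le(r+2)C_1\delta$, where $r$ is the number of normal steps taken so far in the round. A normal step preserves this statement. Before a tangential step, the statement gives $\|x\|\le C\delta$, because $r$ is bounded. Thus $s\le C\delta$, and (4) forces $s=t$. Either (10) applies and $\ell$ decreases, or $\|g\|<3H\varepsilon$ and the new point has $\sqrt\ell\le2C_1\delta$.

This completes the induction and proves (i). Parts (ii) and (iii) now follow from (8)–(10). $\square$

## 4. In search of a linear rate

We first allow any number of active pieces.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold and that $3\max_{j\in J}\|\nabla^2f_j(0)\|<\rho\le\infty$. Then round $\nu$ has $O(\rho_\nu)$ iterations.*

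*In particular, take $\rho_\nu=10\log(\mathrm e+\nu)$. For every $f$ satisfying the two assumptions and every starting point, the method reaches $f(x)+\|x\|\le\omega$ in $O(\log(1/\omega)\log\log(1/\omega))$ evaluations as $\omega\downarrow0$.*

*Proof.* Choose $H$ in Section 3 with $3H<\rho$. For large $\nu$, every serious step has $\|g\|>\delta\ge3H\varepsilon$. By Lemma 3.3, we have $0\le\ell\le C\delta^2$ at all iterates, and each tangential step decreases $\ell$ by at least $t\delta/2$. The tangential steps form at most $K+1$ blocks of consecutive serious steps. Each block therefore has at most $C\delta/t\le C\rho_\nu$ steps, and Lemma 2.1 gives the first claim.

For the second claim, $f(x)+\|x\|\le C\delta_\nu\le\omega$ holds for some $\nu=O(\log(1/\omega))$. The rounds up to $\nu$ cost $O(\nu\rho_\nu)$ evaluations. $\square$

**Remark 1.** When $\rho=\infty$, the factor $\rho_\nu$ cannot be removed. Take $f(x)=x^2/2$ on $\mathbb R$. For large $\nu$, there are no null steps and all steps have length $t$. Choose $x_0\ne0$ so small that no step is taken before these rounds. From the first move on, every round ends with $\delta-t<|x|\le\delta$. Hence
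$$S_{\nu+1}\ge\frac{\delta_\nu-\tau\varepsilon_\nu-\delta_{\nu+1}}{\tau\varepsilon_{\nu+1}}\ge c\rho_\nu,$$
and convergence is not R-linear.

In the rest of this section and in Section 5, Assumption 2 holds, $\rho<\infty$, and $J=\{1,2\}$. By Lemma 3.3, all iterates and probes are $O(\varepsilon)$. Write $a_j=\alpha_je_j$, where $\alpha_j>0$, $\|e_j\|=1$ and $e_2=-e_1$. Put $t_{-1}=0$.

**Lemma 4.2.** *Let $\nu$ be large and let $x$ be fresh, with $\xi_0$ a gradient of piece $j$. Let $j'$ be the other index. Then the first direction is $d_0=-e_j+O(\varepsilon)$, and*
$$f(x)=\alpha_je_j^Tx+O(\varepsilon^2).\tag{11}$$
*The first line search at $x$ has one of two outcomes.*

*(a) It takes a normal step of length $t$, and $f(x)\ge\alpha_jt_{p-1}-C\varepsilon^2$.*

*(b) It adds $\nabla f_{j'}(x+t_id_0)$ to the bundle for some $0\le i<p$, and*
$$\alpha_jt_{i-1}-C\varepsilon^2\le f(x)\le\alpha_jt_i+C\varepsilon^2.\tag{12}$$

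*Proof.* Taylor expansion gives $\|\xi_0\|=\alpha_j+O(\varepsilon)>\delta$, the formula for $d_0$, and (11). It also gives
$$(f_j-f_{j'})(x+t_id_0)=(\alpha_1+\alpha_2)\big(f(x)/\alpha_j-t_i\big)+O(\varepsilon^2).\tag{13}$$
At a probe, a gradient of $f_j$ has inner product $-\|\xi_0\|+O(\varepsilon)$ with $d_0$, so it fails (L2). A gradient of $f_{j'}$ has a positive inner product with $d_0$, so it passes (L2). By Lemma 3.3, (L1) cannot succeed before $i=p$.

The search therefore stops at the first of the probes $i=0,\dots,p-1$ that returns piece $j'$. If there is no such probe, it takes a step of length $t$. In both cases, the bounds on $f(x)$ follow from (13) and $f\ge0$. $\square$

In case (b), any serious step from $x$ is tangential, even if further null steps precede it. We say that this step has *type* $(j,i)$.

**Theorem 4.3.** *Suppose that Assumptions 1 and 2 hold, $|J|=2$, $\rho<\infty$, and $\Lambda<2\rho/\tau$. Then $S_\nu$ is bounded for every starting point. Consequently, $f(z_N)+\|z_N\|\le C\sigma^N$ for some $\sigma\in(0,1)$.*

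*Proof.* Let $\nu$ be large. For each type, define
$$\ell_{j,i}(x)=\lambda_jf_j(x)+\lambda_{j'}f_{j'}(x-t_ie_j).$$
At a step of type $(j,i)$, the vector $\nabla\ell_{j,i}(x)$ is within $O(\varepsilon^2)$ of a convex combination of two bundle elements. By (6), $\nabla\ell_{j,i}(x)^Td\le-\delta+O(\varepsilon^2)$. Along the step, the Hessian of $\ell_{j,i}$ is $\nabla^2\ell(0)+o(1)$, and $d_{\mathcal V}=O(\varepsilon)$. Therefore
$$\ell_{j,i}(x+td)-\ell_{j,i}(x)\le-t\delta+\tfrac12\Lambda t^2+o(\varepsilon^2)\le-c\varepsilon^2.$$
On the ball $\|x\|\le K\delta$, the gradient of $\ell_{j,i}$ is $O(\varepsilon)$, so its values vary by $O(\varepsilon^2)$. A block of consecutive tangential steps of one type thus has bounded length.

We next count the changes of type. Suppose that two consecutive serious steps, from $x$ and from $x^+$, are tangential and have different types. Let the first have type $(j,i)$. By Lemma 3.3(ii), both $f(x)-f(x^+)$ and $e_1^T(x-x^+)$ are $O(\varepsilon^2)$.

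If the index $j$ changes, then (11) gives
$$f(x)/\alpha_j+f(x^+)/\alpha_{j'}=O(\varepsilon^2),$$
so $f(x)=O(\varepsilon^2)$. If only $i$ changes, say to $i^+$, then (12) gives $f(x)=\alpha_jt_{\min(i,i^+)}+O(\varepsilon^2)$.

In either case, $f(x)$ is within $C\varepsilon^2$ of one of $2p+1$ numbers that are fixed during the round. Every serious step decreases $f$ by at least $c\varepsilon^2$, so the number of changes of type is bounded. There are also at most $K$ normal steps, and hence $S_\nu\le C$.

By Lemma 2.1, an iteration of round $\nu$ has index $N\le C(\nu+1)$. The rate follows from (7) and Lemma 3.3(i). $\square$

**Remark 2.** If only one piece is active and $\rho<\infty$, Lemma 3.3 gives $f(x)=O(\varepsilon^2)$. Then $S_\nu$ is bounded, whatever the curvature. The slow convergence constructed below therefore requires nonsmoothness.

## 5. Construction of slow objectives

The passage from one round to the next will be described by a map of an interval. For $y\in\mathbb R$, let $\langle y\rangle\in[-\frac12,\frac12)$ be its representative modulo one, and put
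$$T(y)=\langle y/q\rangle.$$
The function $|T|$ is continuous, and $T$ is continuous wherever $|T|<\frac12$.

**Definition 5.1.** A number $\theta\in(0,\frac12)$ is *escaping with index* $k\ge1$ if $|T^j(\theta)|<\theta$ for $1\le j<k$ and $|T^k(\theta)|>\theta$.

**Lemma 5.2.** *The escaping numbers form an open dense subset of $(0,\frac12)$. Every $\theta\in(0,q/(1+q))$ is escaping with index one.*

*Proof.* Openness follows from the continuity properties of $T$. If $\theta<q/(1+q)$, then $\theta<\theta/q<1-\theta$, which proves the last claim.

Suppose that a nonempty open interval $I\subset(0,\frac12)$ contains no escaping number. We show by induction that, on $I$, the map $T^k$ is affine with slope $q^{-k}$ and satisfies $|T^k(\theta)|\le\theta$. This is clear for $k=0$.

Assume it up to $k-1$. Then $|T^k|$ is continuous on $I$, and the equations $|T^j(\theta)|=\theta$, $1\le j<k$, have finitely many solutions in $I$. If $|T^k(\theta)|>\theta$ held somewhere in $I$, it would hold on a subinterval, and that subinterval would contain an escaping number. Hence $|T^k(\theta)|\le\theta<\frac12$ on $I$. It follows that $T^k$ has no jump on $I$ and is affine with slope $q^{-k}$.

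For large $k$, this contradicts $|T^k|\le\frac12$. $\square$

Now let $n=2$, and choose orthonormal coordinates $x=(u,v)$ with $e_1=(0,1)$. Put $A_j=\partial_{uu}f_j(0)$ and $B_j=\partial_{uv}f_j(0)$, so that $\Lambda=\lambda_1A_1+\lambda_2A_2$. Define
$$\theta_f=\frac{\rho}{\tau\Lambda},\qquad\kappa_f=\frac{\lambda_1B_1+\lambda_2B_2}{\Lambda},\qquad\gamma_f=\frac{\lambda_2B_2}{\Lambda}.$$
Note that $\Lambda>2\rho/\tau$ is equivalent to $\theta_f<\frac12$.

Fix an escaping number $\theta$ with index $k$. Define $h$, and fix an integer $\kappa$, by
$$h=\frac{1-\tau}{4\tau},\qquad\kappa\ge\frac1{(1-q)h}.\tag{14}$$
Then $t_1=(1+2h)t$. Choose $\eta>0$ so small that
$$4\eta<\theta,\qquad\theta+3\eta<\tfrac12,\qquad q(\theta+3\eta)<\theta-\eta,\tag{15}$$
and so that the following property holds.

**(P)** Let $0\le j<k$. Suppose that $|w_0-\theta|\le3\eta$ and $|w_i-T(w_{i-1})|\le\eta$ for $1\le i\le j$. Then $|T(w_j)|\le\theta-2\eta$ if $j<k-1$, and $|T(w_j)|\ge\theta+2\eta$ if $j=k-1$.

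Property (P) holds for all small $\eta$, because $T$ is continuous at $T^i(\theta)$ for $0\le i\le k-2$ and $|T|$ is continuous everywhere.

**Assumption 3.** We have $n=2$, $J=\{1,2\}$, $\rho<\infty$, and
$$A_1<(1-\beta_2)\rho,\qquad|\theta_f-\theta|+\frac{|\kappa_f-\kappa|+|\gamma_f|}{\tau}<\eta.\tag{16}$$

Assumptions 1–3 are in force in the next two lemmas. In round $\nu$, we describe a point by its scaled height $V$ and its phase $y$:
$$V=\frac{f(x)}{\alpha_1t},\qquad y=\frac ut+\kappa V.$$
By (7) and Lemma 3.3, both are uniformly bounded at the iterates. If $f_1(x)>f_2(x)$, then (11) gives $V=v/t+O(t)$. A superscript $+$ denotes a value after a serious step.

**Lemma 5.3.** *Let $\nu$ be large, and let $x$ be a fresh iterate with $f_1(x)>f_2(x)$.*

*(i) If the first line search takes a normal step, then $V\ge1+2h-Ct$, $V^+\ge h$, and $y^+=y-\kappa+O(t)$.*

*(ii) If it takes a null step and $|y|<\theta-\eta$, then the round ends at the next iteration.*

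*(iii) If it takes a null step and $V\ge qh$, then the next iteration either ends the round, in which case $|y|\le\theta+\eta$, or takes a tangential step with*
$$ct\le V-V^+\le Ct,\qquad y^+=y-\operatorname{sign}(y)-\kappa(V-V^+)+O(t^2).\tag{17}$$

*After the serious steps in (i) and (iii), we have $f_1(x^+)>f_2(x^+)$.*

*Proof.* (i) Since $p\ge2$, Lemma 4.2(a) gives $V\ge t_1/t-Ct=1+2h-Ct$. The new point is $(u,v-t)+O(t^2)$. Its second coordinate is at least $2ht-Ct^2$, so only $f_1$ is active there. Thus $V^+=V-1+O(t)$, and the claims follow.

(ii) By Lemma 4.2(b), we have $V\le1/\tau$, and the bundle consists of the two vectors
$$\xi_0=\big(A_1u+B_1v+o(t),\ \alpha_1+O(t)\big),$$
$$\xi_1=\big(A_2u+B_2(v-t_i)+o(t),\ -\alpha_2+O(t)\big).$$
Since $\lambda_1\alpha_1=\lambda_2\alpha_2$, the segment $[\xi_0,\xi_1]$ crosses the first axis with weights $\lambda_j+O(t)$. The crossing point is $(G,0)$, where
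$$G=\Lambda(u+\kappa_fv-\gamma_ft_i)+o(t).$$
The line through $\xi_0$ and $\xi_1$ has a unit normal $r=(1+O(t^2),O(t))$. Its point nearest to the origin is $G(1+O(t^2))\,r$. This point has second coordinate $O(t^2)$, so it lies on the segment and equals $g$. Hence
$$\|g\|=|G|(1+O(t^2)),\qquad d=-\operatorname{sign}(G)\,r\quad\text{if }G\ne0.\tag{18}$$
Moreover,
$$\Big|\frac G{\Lambda t}-y\Big|\le\frac{|\kappa_f-\kappa|+|\gamma_f|}\tau+o(1),\qquad\frac\delta{\Lambda t}=\theta_f+o(1).\tag{19}$$
The inequality for $\eta$ in (16) is strict. So for large $\nu$, the stopping test $\|g\|\le\delta$ succeeds if $|y|<\theta-\eta$ and fails if $|y|>\theta+\eta$. This proves (ii) and the first alternative in (iii).

(iii) Suppose that the stopping test fails. Then $|y|\ge\theta-\eta>\eta$, so $G$ and $y$ have the same sign by (19). By (18), every point $x+sd$ with $0\le s\le\varepsilon$ has second coordinate at least $qht-Ct^2$. Only $f_1$ is active at these points. Using (6), (16) and $\|g\|>\rho_\nu\varepsilon$, we obtain
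$$\nabla f_1(x+sd)^Td\le-\|g\|+(A_1+o(1))\varepsilon<-\beta_2\|g\|.$$
Thus (L2) never succeeds, and the search takes a tangential step.

By Lemma 3.3, this step has length $t$, and it decreases $f$ by an amount between $\beta_1t\delta$ and $Ct\delta$. Finally, (18) gives $u^+=u-t\operatorname{sign}(y)+O(t^3)$. This proves (17). $\square$

The next lemma is the central step. A round either preserves the phase modulo one up to a small error, or it is slow and resets the phase to approximately $\theta$.

**Lemma 5.4.** *Let $\nu$ be large, and suppose that round $\nu$ starts with $f_1>f_2$ and $V\ge h$. Let $y_{\rm in}$ and $y_{\rm out}$ be its initial and final phases.*

*(i) If $|\langle y_{\rm in}\rangle|\le\theta-2\eta$, then $|y_{\rm out}-\langle y_{\rm in}\rangle|\le\eta$.*

*(ii) If $|\langle y_{\rm in}\rangle|\ge\theta+2\eta$, then $|y_{\rm out}-\theta|\le3\eta$ and $S_\nu\ge c/\varepsilon_\nu$.*

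*In both cases, $f_1>f_2$ and $V\ge qh$ at all iterates of the round.*

*Proof.* In case (i), put $w=\langle y_{\rm in}\rangle$. In case (ii), let $w\in[\theta+2\eta,1-\theta-2\eta]$ represent $y_{\rm in}$ modulo one. At a fresh iterate, let $D$ be the total decrease of $V$ caused by the tangential steps taken so far in the round. Put
$$\varphi=w-\kappa D.$$

As long as $\kappa D\le1$, induction with Lemma 5.3 and (14) gives
$$f_1>f_2,\qquad V\ge h-D\ge qh,\qquad y\equiv\varphi+O(t)\pmod1.\tag{20}$$
The second relation uses that every normal step ends with $V\ge h$. The third uses that $\kappa$ is an integer. Its error term is $O(t)$ because there are at most $K$ normal steps, each with error $O(t)$, and by Theorem 3.2 at most $C/t$ tangential steps, each with error $O(t^2)$.

*Claim.* Suppose that a fresh iterate has $|\varphi|\le\theta-2\eta$ and $\kappa D\le1-\theta$. Then the round ends after a bounded number of further steps, (20) holds until the end, and $y_{\rm out}=\varphi+O(t)$.

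To prove the claim, let the integer $Y$ bound $|y|$ at all iterates, and put $M=(K+1)(Y+2)$. During the next $M$ serious steps, $D$ changes by $O(t)$. For large $\nu$, therefore, (20) remains valid and $|\langle y\rangle|<\theta-\eta$ during these steps.

By Lemma 5.3(ii), a tangential step then requires the integer $y-\langle y\rangle$ to be nonzero. By (17), the step reduces the absolute value of this integer by one. So at most $Y+1$ tangential steps occur in a row. Since there are at most $K$ normal steps, the round ends after fewer than $M$ further serious steps. At the end, $|y_{\rm out}|\le\theta+\eta<\frac12$, and (20) gives $y_{\rm out}=\varphi+O(t)$. The claim follows.

In case (i), the claim applies at the start of the round and gives the result.

In case (ii), $\varphi$ starts at $w$ and decreases in increments of size $O(t)$. While $\varphi>\theta-2\eta$, we have $\kappa D<1-2\theta$, so (20) holds. There are two possibilities.

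* The round ends while $\varphi>\theta-2\eta$. We have $|y_{\rm out}|\le\theta+\eta$ and $\varphi-1\le-\theta-2\eta$. The congruence in (20) therefore forces $y_{\rm out}=\varphi+O(t)$.
* Some iterate has $\varphi\le\theta-2\eta$. The first such iterate has $\varphi=\theta-2\eta+O(t)$ and $\kappa D\le1-2\theta+O(t)\le1-\theta$. The claim gives $y_{\rm out}=\theta-2\eta+O(t)$.

In both situations, $\theta-3\eta\le y_{\rm out}\le\theta+\eta$, and the final value of $\varphi$ is at most $\theta+\eta+O(t)$. Since $w\ge\theta+2\eta$, the final value of $\kappa D$ is at least $\eta/2$. By (17), this requires at least $c/t$ tangential steps. $\square$

We can now prove the lower bound.

**Theorem 5.5.** *Suppose that Assumptions 1–3 hold. Every neighborhood of the minimizer contains a nonempty open set of starting points from which the following statements hold, however ties are broken.*

*(i) There is $\nu_1$ such that $S_\nu\ge c/\varepsilon_\nu$ for $\nu=\nu_1,\ \nu_1+k,\ \nu_1+2k,\dots$*

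*(ii) For all large $N$,*
$$\frac cN\le f(z_N)\le\frac CN,\qquad\frac cN\le\|z_N\|\le\frac CN.$$

*Proof.* Choose $\nu_0$ so that Lemmas 5.3 and 5.4 hold for all $\nu\ge\nu_0$ and all starting points with $f(x_0)\le1$. We may also assume that the bound in Lemma 5.3(i) implies $V>2h$ for these $\nu$. For $\nu_1>\nu_0$, define the open set
$$\Omega=\{x:\ f_1(x)>f_2(x),\ \ h<V<2h,\ \ \theta+2\eta<y<\theta+3\eta\},$$
where $V$ and $y$ are computed with $t=\tau\varepsilon_{\nu_1}$. For large $\nu_1$, it contains the point
$$t\,\big(\theta+\tfrac52\eta-\tfrac32\kappa h,\ \tfrac32h\big).$$
Since $f<2h\alpha_1t$ on $\Omega$, the set shrinks to the minimizer as $\nu_1\to\infty$.

Take $\nu_1$ so large that $f<\min\{1,\beta_1\tau\varepsilon_\nu\delta_\nu\}$ on $\Omega$ for all $\nu\le\nu_0$, and let $x_0\in\Omega$. No serious step is possible in the rounds $\nu<\nu_0$.

In a round with $\nu_0\le\nu<\nu_1$, the point $x_0$ has $V<2h$. By (15), it also has $|y|<q(\theta+3\eta)<\theta-\eta$. Parts (i) and (ii) of Lemma 5.3 show that these rounds make no move either. Round $\nu_1$ therefore starts at $x_0$, and Lemma 5.4(ii) applies to it.

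When a new round begins, $V$ and $y$ are divided by $q$. So if a round is covered by Lemma 5.4, the next round starts with $f_1>f_2$, $V\ge h$ and $\langle y_{\rm in}\rangle=T(y_{\rm out})$.

A round in case (ii) of that lemma ends with $|y_{\rm out}-\theta|\le3\eta$. By (P), the next $k-1$ rounds are in case (i), and the round after them is again in case (ii). Induction proves part (i) of the theorem. It also shows that
$$f(x)\ge\alpha_1qh\tau\,\varepsilon_\nu\quad\text{for every iterate }x\text{ of every round }\nu\ge\nu_1.\tag{21}$$

Let iteration $N$ belong to a round $\nu\ge\nu_1+k$. One of the preceding $k$ rounds is slow, so $N\ge cq^k/\varepsilon_\nu$. The proof of Theorem 3.2 gives $N\le C/\varepsilon_\nu$. The bounds on $f(z_N)$ now follow from (7) and (21). Those on $\|z_N\|$ follow from the local Lipschitz continuity of $f$ and Lemma 3.3(i). $\square$

**Corollary 5.6.** *Let the parameters be as in Section 2, with $\rho<\infty$. There is an open dense subset of $(2\rho/\tau,\infty)$, containing every $\Lambda>(1+q)\rho/(q\tau)$, with the following property.*

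*For each $\Lambda$ in this set, some maximum of two strongly convex quadratics on $\mathbb R^2$ has a nondegenerate minimizer with curvature $\Lambda$ and satisfies the conclusions of Theorem 5.5. These conclusions persist, relative to the new minimizer and minimum value, under all perturbations of the pieces that are sufficiently small in the $C^2(\mathbb R^2)$ norm.*

*In particular, the constant $2\rho/\tau$ in Theorem 4.3 cannot be increased.*

*Proof.* Take the set of $\Lambda$ for which $\theta=\rho/(\tau\Lambda)$ is escaping. By Lemma 5.2, it is open and dense in $(2\rho/\tau,\infty)$ and contains the stated half-line.

Choose $\kappa$ as in (14) and $0<A<(1-\beta_2)\rho$. Then $A<2\Lambda$. Define
$$f(u,v)=\max\Big\{v+\frac A2\Big(u+\frac{2\kappa\Lambda}Av\Big)^2,\ \ -v+\frac{2\Lambda-A}2u^2\Big\}+v^2.$$
Both pieces, including the term $v^2$, are strongly convex. Their gradients at $0$ are $(0,\pm1)$, so Assumption 2 holds with $\lambda_1=\lambda_2=\frac12$. Furthermore,
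$$A_1=A,\qquad A_2=2\Lambda-A,\qquad B_1=2\kappa\Lambda,\qquad B_2=0.$$
Thus $\theta_f=\theta$, $\kappa_f=\kappa$ and $\gamma_f=0$, and Assumption 3 holds.

A small perturbation preserves strong convexity and moves the minimizer only slightly. Neither gradient vanishes near $0$, so both pieces remain active with positive multipliers. The multipliers, the coordinate axes and the Hessians at the minimizer all change only slightly. Hence the strict inequalities (16) remain true. $\square$

**Remark 3.** For the parameters (5), we have $h=1/12$, and we may take $\kappa=24$. The choices $A=8$ and $\Lambda=50$ give the function (2). Here $\theta=4/15<1/3$, so $k=1$. From the starting points of Theorem 5.5, every late round therefore has $\Theta(2^\nu)$ serious steps. The same holds for the example in Corollary 5.6 with any $\Lambda>40$.

**Remark 4.** The results are asymptotic. Lemma 3.3 requires the ratio $t^{-1/p}$ of consecutive trial steps to be large. For $p=25$, this happens only at radii far smaller than those in the experiments of [1]. Theorem 5.5 limits the convergence rates that can be proved for the method, but it does not predict the behavior of (2) in double precision.

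## 6. Conclusion

With geometrically decreasing radii and a fixed ratio of tolerance to radius, the worst-case asymptotic rate of the method of [1] on problem (1) is exactly $1/N$. Neither nondegeneracy, nor dimension two, nor a small perturbation of the objective or the starting point improves this order. For nondegenerate minimizers with two active pieces, linear convergence is guaranteed below the curvature $2\rho/\tau$, and no larger constant has this property.

A slowly growing ratio gives a nearly linear rate at every nondegenerate minimizer of (1), without knowledge of the curvature. By Corollary 5.6 and Remark 1, no schedule of the kind in Section 2 gives a linear rate on all these problems. We have not settled the critical case $\Lambda=2\rho/\tau$, or whether the same threshold holds with three or more active pieces.

## References

[1] M. Maleknia and M. Soleimani-damaneh, A descent subgradient method using Mifflin's line search for nonsmooth nonconvex optimization, arXiv:2304.04028, 2023.

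[2] R. Mifflin, An algorithm for constrained optimization with semismooth functions, *Math. Oper. Res.* 2 (1977), 191–207.

[3] A. A. Goldstein, Optimization of Lipschitz continuous functions, *Math. Program.* 13 (1977), 14–22.

[4] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, *Proc. ICML*, 2020.

[5] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye, A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions, arXiv:2112.06969.

[6] S. Kong and A. S. Lewis, The cost of nonconvexity in deterministic nonsmooth optimization, arXiv:2210.00652.

[7] G. Kornowski, The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837.

[8] Y. Ding and Y. Yuan, Exponential deterministic query complexity of Goldstein stationarity, arXiv:2609.38082.

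[9] E. S. Helou, S. A. Santos and L. E. A. Simões, On the local convergence analysis of the gradient sampling method for finite max-functions, *J. Optim. Theory Appl.* 175 (2017), 137–157.

[10] D. Davis and L. Jiang, A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth, arXiv:2205.00064.

[11] S. Kong and A. S. Lewis, Lipschitz minimization and the Goldstein modulus, arXiv:2405.12655.

[12] B. Gebken, Analyzing the speed of convergence in nonsmooth optimization via the Goldstein subdifferential with application to descent methods, arXiv:2410.01382.

[13] A. S. Lewis and F. M. Pirani, Strong growth and Goldstein subgradients in piecewise smooth optimization, arXiv:2608.20642.

[14] C. Lemaréchal, F. Oustry and C. Sagastizábal, The $\mathcal U$-Lagrangian of a convex function, *Trans. Amer. Math. Soc.* 352 (2000), 711–729.
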